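# Smoothness of Black Box Variational Inference with Exponential Scales through a Single Directional Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

Step sizes for black box variational inference are usually derived from a smoothness constant of the variational objective. Hotti, Van der Goten and Lagergren (2024) showed that the energy term is smooth under the exponential scale parameterization, provided the scales are bounded and the target is smooth with a bounded gradient. We give a short proof of this theorem by differentiating twice along a line. The proof uses the same assumptions and produces a constant that does not grow with the dimension. We also show that this constant is the smallest possible. The constant printed in the original theorem is incorrect for very small and very large scale bounds, and ours implies it for exactly those parameter values at which it is valid. The same argument covers the softplus parameterization.

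## 1 INTRODUCTION

Black box variational inference (BBVI; Ranganath et al., 2014) fits a tractable distribution to a posterior by running stochastic gradient ascent on the evidence lower bound (ELBO). Implementations often keep the scales of this distribution positive by optimizing their logarithms (Kucukelbir et al., 2017). For location-scale families the entropy is affine in these coordinates, so the smoothness of the ELBO is decided by its other term, the energy.

The main theorem of Hotti et al. (2024, Theorem 4.2) addresses this term. Suppose the target on $\mathbb R^d$ is $M$-smooth, its gradient has norm at most $D$, and all diagonal scales are at most $K$. The theorem states that the energy is then smooth with constant

$$C_{\mathrm H}\triangleq K\Big(M\sqrt{m+d(K-1)}+D\Big),\tag{1}$$

where $m$ counts the variational parameters. Its proof compares the gradients at two points, one coordinate at a time, and then recombines the $m$ estimates.

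We work instead at one point and in one direction. When the parameters move along a line, the reparameterized sample moves along a curve. The second derivative of the energy is at most $M$ times the mean squared speed of this curve, plus $D$ times the mean size of its acceleration. Both quantities are bounded directly by the second moments of the base distribution.

The statement needs one correction: (1) is not valid for every $K$. It tends to zero with $K$, whereas the curvature in the location parameter does not. We therefore prove the theorem with the best constant that its assumptions allow.

The paper makes three contributions:

- We prove that the energy is $\max\{M,\,MK^2+DK\}$-smooth, using one estimate and no auxiliary lemmas. For mean-field families, $D$ improves to $\min\{D,MK\}$.
- We show that these constants are optimal, which determines exactly when (1) holds.
- We extend the result to softplus, and remove the bounded-gradient assumption for mean-field families.

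## 2 RELATED WORK

Domke (2020) proved, using Bessel's inequality, that an $M$-smooth target has an $M$-smooth energy under the linear parameterization. We borrow two ideas from that paper and derive both again below. One is the second-moment identity (2). The other is to bound the derivative in a mean-field scale by comparing with the sample in which that scale is zero.

Kim et al. (2023, Theorem 1) treated twice differentiable targets and 1-Lipschitz scale maps, a class that excludes the exponential. They split the Hessian of the energy into a part due to the curvature of the target and a part due to the curvature of the scale map. The second part is controlled by an additional assumption, and the two bounds are added. This is the closest precedent for our method, and the two terms in (4) are their decomposition evaluated in one direction. Keeping the direction fixed until the end avoids matrix computations and gives the optimal constant.

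Hotti et al. (2024) gave the only proof for the exponential parameterization that we know of. It applies the Cauchy–Schwarz and triangle inequalities to each partial derivative, sums by Minkowski's inequality, and bounds a vector of chain-rule factors and its increments with a mean value lemma. Our proof uses none of these steps. The only device it adds is a routine smoothing of the target.

One could also combine Domke's theorem with the product rule for Lipschitz maps. This gives $M\max\{1,K^2\}+DK$, which does not recover every valid case of (1). For $d=1$, $M=1$, $D=2$ and $K=1/2$, it equals $2$, while $C_{\mathrm H}\approx1.61$ and our constant is $1$.

## 3 BACKGROUND

**Notation** We write $\|\cdot\|$ for the Euclidean norm, with matrix-valued parameters read as vectors of their free entries, and $\|\cdot\|_{\rm op}$ for the operator norm. Products, powers and exponentials of vectors are entrywise. The constants $M,D,K$ are positive and finite. A differentiable function is *$C$-smooth* on a set if its gradient is $C$-Lipschitz there.

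**Location-scale family** The base vector $\epsilon\in\mathbb R^d$ has i.i.d. components of mean zero and variance one. Hotti et al. also require a vanishing third moment and a finite fourth moment. Our upper bounds need neither condition, and our examples satisfy both.

A sample is $z=\mu+L\epsilon$, where $L=L_T+\operatorname{diag}(\sigma)$ and $L_T$ is strictly lower triangular. In the *Cholesky family*, $d\ge2$ and $L_T$ is free. In the *mean-field family*, which includes the case $d=1$, we fix $L_T=0$. Collect the free entries of $(\mu,L_T)$ in a vector $a$, and define for all $\sigma\in\mathbb R^d$

$$t(a,\sigma)\triangleq\mu+\big(L_T+\operatorname{diag}(\sigma)\big)\epsilon .$$

This random vector is linear in $(a,\sigma)$. Since $\mathbb E\epsilon=0$ and $\mathbb E\epsilon\epsilon^T=I$,

$$\mathbb E\|t(a,\sigma)\|^2=\|\mu\|^2+\operatorname{Tr}(L^TL)=\|a\|^2+\|\sigma\|^2.\tag{2}$$

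**Scale parameterizations** The optimization variable is $\phi=(a,\omega)\in\mathbb R^m$, and $\sigma=\psi(\omega)$. Note that $m\ge2d$. Unless stated otherwise, $\psi(\omega)=e^\omega$. The parameters with bounded scales form the convex set

$$\Phi_K\triangleq\{\phi:\ \psi(\omega_j)\le K\text{ for all }j\}.$$

**The energy** Given an unnormalized log-density $\pi:\mathbb R^d\to\mathbb R$, called the target, the energy is

$$l(\phi)\triangleq\mathbb E\,\pi\big(t(a,\psi(\omega))\big).$$

We use the two assumptions that Hotti et al. place on the target:

- **(A1)** $\pi$ is $M$-smooth on $\mathbb R^d$.
- **(A2)** $\|\nabla\pi(z)\|\le D$ for all $z$.

## 4 THEORETICAL RESULTS

### 4.1 Smoothness of the Energy

**Theorem 4.1.** *Assume (A1) and (A2). Let $G=D$ for the Cholesky family and $G=\min\{D,MK\}$ for the mean-field family. Then, for all $\phi,\phi'\in\Phi_K$,*

$$\|\nabla l(\phi)-\nabla l(\phi')\|\le C\|\phi-\phi'\|,\qquad C\triangleq\max\{M,\ MK^2+GK\}.\tag{3}$$

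*Proof.* See Appendix A.1. □

The two entries of the maximum belong to the two kinds of parameter. Those in $a$ enter the sample linearly and inherit the curvature $M$ of the target. A log-scale moves the sample with speed and acceleration of size at most $K$, which gives $MK^2+GK$.

### 4.2 Optimality and the Published Constant

The proof of Theorem 4.1 does not depend on this subsection. The results here show that the shorter proof gives up nothing.

**Proposition 4.2.** *Fix $d,M,D,K$ and either family.*

*(1) For any base distribution and any target satisfying (A1), if $l$ is $C'$-smooth on $\Phi_K$, then $\pi$ is $C'$-smooth.*

*(2) For every $C'<C$, there are a target satisfying (A1) and (A2) and a base distribution for which $l$ is not $C'$-smooth on $\Phi_K$. They can be chosen so that $e^\pi$ is integrable and the base distribution has a density.*

*Proof.* See Appendix A.2. □

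**Corollary 4.3.** *Fix $d,M,D$ and either family. The constant $C_{\mathrm H}$ is valid for all base distributions and all targets satisfying (A1) and (A2) if and only if $C\le C_{\mathrm H}$. This holds whenever $d^{-1/2}\le K\le d$. It fails for all sufficiently small and all sufficiently large $K$.*

*Proof.* See Appendix A.2. □

For a concrete failure, take $d=1$, a Gaussian base, $K=1/3$ and $\pi(z)=-\sqrt{1+z^2}$. Here $M=D=1$ and $C_{\mathrm H}<0.72$. But $\pi''(0)=-1$, so Proposition 4.2(1) rules out every constant below $1$.

The discrepancy comes from two steps in the proof of Hotti et al. Their Eq. (32) bounds $\sigma_j^2$ by $K$, where $K^2$ is needed. Their last step treats $(a,\omega)\mapsto(a,e^\omega)$ as $K$-Lipschitz, where $\max\{1,K\}$ is needed. With both steps repaired, their argument yields

$$M\max\{1,K\}\sqrt{m+d(K^2-1)}+DK .$$

The square root is at least $\max\{1,K\}$, because $m\ge 2d$. Theorem 4.1 therefore implies this repaired statement for every $K$.

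### 4.3 Extensions

**Corollary 4.4.** *In the setting of Theorem 4.1, the following hold.*

*(1) For fixed $a$, the map $\omega\mapsto l(a,\omega)$ is $(MK^2+GK)$-smooth on the set where all $\sigma_j\le K$.*

*(2) The bound (3) also holds for the softplus map $\psi(\omega)=\log(1+e^\omega)$.*

*(3) For the mean-field family, with either scale map, (A1) alone implies that $l$ is $M\max\{1,2K^2\}$-smooth on $\Phi_K$.*

*Proof.* See Appendix A.3. □

Part (1) confirms, for the scale coordinates, the observation of Hotti et al. that curvature vanishes as the scales shrink. Part (2) supplies the softplus result left open in their Section 6. Part (3) covers Bayesian linear and logistic regression with Gaussian priors, where the gradient of the target is unbounded.

## 5 LIMITATIONS

The constant $C$ is optimal in the worst case over targets and base distributions. For a particular base, such as the Gaussian, the term $MK^2+GK$ may be improvable, although the term $M$ is not. We do not revisit the gradient variance bounds, convexity results or experiments of Hotti et al.

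## 6 CONCLUSION

Smoothness of the energy under the exponential parameterization follows from the speed and acceleration of the sample along a line in parameter space. This calculation gives the optimal constant and applies equally to softplus. It also shows that small scales reduce the curvature in the scale coordinates while leaving the worst-case curvature in the location unchanged.

## References

J. Domke. Provable smoothness guarantees for black-box variational inference. In *International Conference on Machine Learning*, PMLR 119, pages 2587–2596, 2020.

A. Hotti, L. Van der Goten, and J. Lagergren. Benefits of non-linear scale parameterizations in black box variational inference through smoothness results and gradient variance bounds. In *International Conference on Artificial Intelligence and Statistics*, PMLR 238, pages 3538–3546, 2024.

K. Kim, J. Oh, K. Wu, Y.-A. Ma, and J. R. Gardner. On the convergence of black-box variational inference. In *Advances in Neural Information Processing Systems*, 36, 2023. arXiv:2305.15349.

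A. Kucukelbir, D. Tran, R. Ranganath, A. Gelman, and D. M. Blei. Automatic differentiation variational inference. *Journal of Machine Learning Research*, 18(14):1–45, 2017.

R. Ranganath, S. Gerrish, and D. Blei. Black box variational inference. In *International Conference on Artificial Intelligence and Statistics*, PMLR 33, pages 814–822, 2014.

## A PROOFS

We differentiate under expectations by dominated convergence. Under (A1), the integrand $\pi(z)$ and its first derivatives in $\phi$ are $O(1+\|\epsilon\|^2)$, locally uniformly in $\phi$. The same holds for its second derivatives when $\pi$ is twice continuously differentiable.

### A.1 Smoothness of the Energy

**Theorem 4.1 (restated).** *Under (A1) and (A2), $l$ is $\max\{M,MK^2+DK\}$-smooth on $\Phi_K$. For the mean-field family, $D$ may be replaced by $\min\{D,MK\}$.*

*Proof.* Suppose first that $\pi$ is twice continuously differentiable, so that $\|\nabla^2\pi\|_{\rm op}\le M$. Fix $\phi=(a,\omega)\in\Phi_K$ and a unit vector $v=(u,w)$. Along the line $\phi+sv$ the sample is $t(a+su,\sigma e^{sw})$. Its velocity and acceleration at $s=0$ are

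$$\dot z=t(u,\sigma w),\qquad \ddot z=t(0,\sigma w^2).$$

By (2), $\mathbb E\|\dot z\|^2\le\|u\|^2+K^2\|w\|^2$ and $\mathbb E\|\ddot z\|\le\|\sigma w^2\|\le K\|w\|^2$. The chain rule now gives

$$\begin{aligned}\big|v^T\nabla^2l(\phi)\,v\big|&=\Big|\mathbb E\big[\dot z^T\nabla^2\pi(z)\,\dot z\big]+\mathbb E\big[\nabla\pi(z)^T\ddot z\big]\Big|\\&\le M\|u\|^2+(MK^2+DK)\|w\|^2\\&\le\max\{M,\ MK^2+DK\}.\end{aligned}\tag{4}$$

The Hessian is symmetric, so (4) bounds its operator norm. Since $\Phi_K$ is convex, it also bounds the Lipschitz constant of $\nabla l$.

For general $\pi$, apply this to the smooth function $\pi_\eta(x)=\mathbb E\,\pi(x+\eta\xi)$, where $\xi\sim\mathcal N(0,I)$. Averaging preserves (A1) and (A2), and $\|\nabla\pi_\eta-\nabla\pi\|\le M\eta\sqrt d$ everywhere. Because $v^T\nabla l(\phi)=\mathbb E[\nabla\pi(z)^T\dot z]$, the gradients of the energies converge pointwise as $\eta\to0$, and the Lipschitz bound passes to the limit. This proves the first claim for both families.

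*Mean-field improvement.* Here $z-\sigma_j\epsilon_je_j$ is independent of the centered variable $\epsilon_j$, where $e_j$ is the $j$th basis vector. Hence

$$\big|\mathbb E[\partial_j\pi(z)\epsilon_j]\big|=\big|\mathbb E\big[\big(\partial_j\pi(z)-\partial_j\pi(z-\sigma_j\epsilon_je_j)\big)\epsilon_j\big]\big|\le M\sigma_j\le MK.\tag{5}$$

The second expectation in (4) equals $\sum_j\sigma_jw_j^2\,\mathbb E[\partial_j\pi(z)\epsilon_j]$, so its absolute value is at most $MK^2\|w\|^2$. The argument above therefore also works with $MK$ in place of $D$. □

### A.2 Optimality and the Published Constant

**Proposition 4.2 (restated).** *(1) Every smoothness constant of $l$ on $\Phi_K$ is a smoothness constant of $\pi$. (2) No constant below $C$ is valid in Theorem 4.1, even when $e^\pi$ is integrable and the base distribution has a density.*

*Proof.* (1) Compare two parameters with locations $\mu,\mu'$ and the same scale matrix $L=\delta I$, where $0<\delta\le K$. The location components of the gradients satisfy

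$$\|\mathbb E\nabla\pi(\mu+\delta\epsilon)-\mathbb E\nabla\pi(\mu'+\delta\epsilon)\|\le C'\|\mu-\mu'\|.$$

Now let $\delta\to0$.

(2) Let the $\epsilon_j$ be independent uniform signs. For a unit vector $n$ and $r\ge0$, put $\pi(z)=-h(n^Tz)$, where $h$ is even, $h(0)=0$, and

$$h'(x)=\min\{M\max\{x-r,0\},\,D\}\qquad(x\ge0).$$

These targets satisfy (A1) and (A2). Suppose that all their energies are $C'$-smooth on $\Phi_K$. We show that $C'\ge C$. Since $h''=M$ on $(r,r+D/M)$, part (1) gives $C'\ge M$.

For the other entry of the maximum, take $\mu=0$, $\sigma_1=s\le K$, and $\sigma_j=\delta\le K$ for $j>1$. Make the following choices.

- For the mean-field family, take $n=e_1$, $c=1$, $\tau=0$ and $r=K-G/M\ge0$.
- For the Cholesky family, take $c\in(0,1)$, $n=ce_1+\sqrt{1-c^2}\,e_2$, $\tau=G/M-cK$ and $r=0$. Set $L_{21}=\tau/\sqrt{1-c^2}$ and all other off-diagonal entries to zero.

In both cases $cK+\tau-r=G/M$, and $n^Tz\to(cs+\tau)\epsilon_1$ as $\delta\to0$. Since $h'$ is odd,

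$$-\frac{\partial l}{\partial\omega_1}=cs\,\mathbb E\big[h'(n^Tz)\epsilon_1\big]\ \longrightarrow\ F(s)\triangleq cs\,h'(cs+\tau).$$

As a pointwise limit of $C'$-Lipschitz functions of $\omega_1=\log s$, the function $F$ is $C'$-Lipschitz in $\log s$. For $s$ slightly below $K$, the inequality $0<G\le D$ gives $F(s)=cs\,(G-Mc(K-s))$. Therefore

$$C'\ge\lim_{s\uparrow K}sF'(s)=c^2MK^2+cGK.$$

Letting $c\uparrow1$ in the Cholesky case, we obtain $C'\ge C$ for both families.

Thus, if $C'<C$, one of these examples strictly violates the $C'$-Lipschitz inequality at some fixed pair $\phi,\phi'\in\Phi_K$. For $\eta\in(0,1)$, replace its target and base vector by

$$(1-\eta)\pi(z)-\eta\min\{M,D\}\sqrt{1+\|z\|^2}\qquad\text{and}\qquad\frac{\epsilon+\eta\xi}{\sqrt{1+\eta^2}},$$

where $\xi\sim\mathcal N(0,I)$ is independent of $\epsilon$. The new target is a convex combination of two functions satisfying (A1) and (A2), so it satisfies them too. Its exponential is integrable because $\pi\le0$. The new base is standardized and symmetric, and it has a density and finite moments of all orders. By dominated convergence, $\nabla l(\phi)$ and $\nabla l(\phi')$ are continuous at $\eta=0$, so the violation persists for small $\eta$. □

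**Corollary 4.3 (restated).** *The constant $C_{\mathrm H}$ is valid exactly when $C\le C_{\mathrm H}$. This includes $d^{-1/2}\le K\le d$ and excludes all sufficiently small or large $K$.*

*Proof.* The equivalence combines Theorem 4.1 and Proposition 4.2(2). Let $S=\sqrt{m+d(K-1)}$, which is at least $\sqrt{d(1+K)}$. If $d^{-1/2}\le K\le d$, then $KS\ge1$ and $S\ge K$. Hence

$$C_{\mathrm H}=MKS+DK\ge M\max\{1,K^2\}+DK\ge C.$$

As $K\to0$, we have $C_{\mathrm H}\to0$ while $C\ge M$. As $K\to\infty$, we have $C_{\mathrm H}=O(K^{3/2})$ while $C\ge MK^2$. □

### A.3 Extensions

**Corollary 4.4 (restated).** *(1) The energy is $(MK^2+GK)$-smooth in $\omega$. (2) Theorem 4.1 holds for softplus. (3) For the mean-field family, (A1) alone gives the constant $M\max\{1,2K^2\}$.*

*Proof.* (1) Follow the proof of Theorem 4.1 with $u=0$, stopping at the second line of (4).

(2) For softplus, $\dot z=t(u,\psi'(\omega)w)$ and $\ddot z=t(0,\psi''(\omega)w^2)$. The estimates in that proof require only that $\sigma_j$, $|\psi'(\omega_j)|$ and $|\psi''(\omega_j)|$ be at most $K$. This holds because

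$$0\le\psi''=\psi'(1-\psi')\le\psi'=1-e^{-\psi}\le\psi .$$

(3) Assumption (A2) was used only to bound the second expectation in (4). The bound (5) replaces it using (A1) alone, and gives the constant $\max\{M,2MK^2\}$. □
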